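\documentclass[12pt,a4paper,leqno]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\swapnumbers
\theoremstyle{definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Expected difference of Gaussian eigenvalues\\
is completely monotone in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For the Gaussian $\beta$-ensemble with any $\beta\ge0$ and the fixed weight
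$\E^{-x^2/2}$, the expected top gap $\Ex(X_{n:n}-X_{n-1:n})$ is completely
monotone in $n$. So are all joint moments, of nonnegative real orders, of gaps
whose ranks from the top are fixed. The same holds at the lower end of the
Laguerre ensemble with a fixed weight. As a consequence, the expected gaps of the
Airy$_\beta$ process are completely monotone in the rank.
\end{abstract}

Tsirelson \cite{Ts}, answering a question from auction theory, proved that the
expected gap between the two largest of $n$ independent observations is
completely monotone in $n$ when their common hazard rate increases. (For related
concavity results see \cite{Wa}.) We ask what remains of this when the points
repel each other, as the eigenvalues of a random matrix do. An increasing hazard
rate is then not enough, even for plain decrease (Remark \ref{rem1}). For the
Gaussian ensembles, however, complete monotonicity holds at every strength
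$\beta$ of the repulsion, and it holds for all gaps and all their joint moments.

Independent samples are the case $\beta=0$. At the other extreme,
$\beta\to\infty$, the points freeze at the zeros of a Hermite polynomial, and
here too complete monotonicity has a history. Elbert and Muldoon \cite{EM}
proved it for the derivative of a zero of a Hermite function with respect to the
degree. Earlier, Lorch and Szego \cite{LS}, later joined by Muldoon \cite{LMS},
proved it for differences of consecutive zeros of certain Sturm--Liouville
functions, including the Airy function. These are the closest results known to
us. Their proofs use the formula $F^n$ for the distribution function of a
maximum, or a differential equation of the second order. For $0<\beta<\infty$,
first-order comparisons are available from interlacing and from gap monotonicity
of non-intersecting Brownian paths \cite{AH}, and log-concavity in the space
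variable is studied in \cite{BKM,Jo}. We know of no earlier result on complete
monotonicity in this range, apart from cases with an explicit formula.

Fix $\beta\ge0$. Let $X_{1:n}<\dots<X_{n:n}$ have a joint density proportional to
\begin{equation}\label{dens}
\prod_{i<j}(x_j-x_i)^\beta\,\prod_{i=1}^n f(x_i)\qquad\text{for }
x_1<\dots<x_n\,,
\end{equation}
where the weight $f$ does not depend on $n$. We treat two cases:
\begin{align*}
&\text{Gaussian:} && f(x)=\E^{-x^2/2}\ \text{ on }\R\,;\\
&\text{Laguerre:} && f(x)=x^{a-1}\E^{-x}\ \text{ on }(0,\infty),\text{ with
}a>0\,.
\end{align*}
For $\beta=1,2,4$ the first case gives the eigenvalues of the GOE, GUE and GSE.
The second, with $a=\beta(d+1)/2$, gives the squared singular values of a real,
complex or quaternionic Gaussian matrix of size $n\times(n+d)$.

Write $\nabla u_n=u_n-u_{n+1}$. A sequence $(u_n)_{n\ge k}$ is \emph{completely
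monotone} if $\nabla^ju_n\ge0$ for all $j\ge0$ and $n\ge k$.\footnote{%
 By Hausdorff's theorem \cite[Ch.~III]{Wi}, this means that $u_n=\int_{[0,1]}
 p^{n-k}\,\D\nu(p)$ for a finite positive measure $\nu$. Such a sequence is
 decreasing and, by the Cauchy--Schwarz inequality, logarithmically convex. The
 words ``increasing'' and ``decreasing'' are used in the weak sense.}

\begin{theorem}\label{th1}
In the Gaussian case, for every $\beta\ge0$, the following sequences are
completely monotone:

(a) the expected top gap $R_n=\Ex(X_{n:n}-X_{n-1:n})$, $n\ge2$;

(b) for each $k\ge1$, the expected $k$-th gap $\Ex(X_{n-k+1:n}-X_{n-k:n})$,
$n\ge k+1$;

(c) for each $k\ge1$, the increment $\Ex X_{n-k+2:n+1}-\Ex X_{n-k+1:n}$ of the
expected $k$-th largest eigenvalue, $n\ge k$.
\end{theorem}

This is part of a statement about the joint distribution. The Gaussian weight is
symmetric, so from now on we count from the lower end, which suits both cases.
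Put $\rho(x)=\E^x$ in the Gaussian case and $\rho(x)=x$ in the Laguerre case. By
a \emph{monomial} in $x_1<\dots<x_k$ we mean a function
\begin{equation}\label{mono}
\Phi(x_1,\dots,x_k)=\prod_{i=1}^k\rho(x_i)^{\al_i}\prod_{1\le i<j\le k}
(x_j-x_i)^{\al_{ij}}
\end{equation}
with arbitrary real exponents $\al_i\ge0$, $\al_{ij}\ge0$.

\begin{theorem}\label{th2}
In the Gaussian and Laguerre cases, for every $\beta\ge0$, $k\ge1$ and every
monomial $\Phi$, the sequence
\[
\Ex\,\Phi(X_{1:n},\dots,X_{k:n})\,,\qquad n\ge k\,,
\]
is completely monotone.
\end{theorem}

For example, the expected $k$-th smallest singular value of an $n\times n$ matrix
of independent standard normal entries is completely monotone in $n$, and so is
each of its moments of positive order.

For the two corollaries let $\beta>0$, and put $\theta=\beta/2$. By
\cite[Th.~1.1 and 1.3]{RRV}, in the Gaussian case
\begin{equation}\label{rrv}
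n^{1/6}\bigl(X_{n-i+1:n}/\sqrt\theta-2\sqrt n\,\bigr)\to A_i\qquad\text{as }
n\to\infty
\end{equation}
in distribution, jointly for finitely many $i$, and
$\Pb(A_1>t)=\exp\bigl(-(\frac23\beta+o(1))t^{3/2}\bigr)$ as $t\to\infty$. The
points $A_1>A_2>\dots$ form the Airy$_\beta$ process; $A_1$ has the Tracy--Widom
distribution. The first corollary is the random counterpart of the theorem on
the zeros of the Airy function.

\begin{corollary}\label{cor1}
For every $\beta>0$ and $s\ge0$, the sequences $\Ex(A_k-A_{k+1})$ and
$\Ex\,\E^{sA_k}$ are completely monotone in $k\ge1$. More generally, so is
$\Ex\,\Phi(A_{k+m-1},\dots,A_k)$ for every monomial $\Phi$ in $m$ variables with
$\rho(x)=\E^x$.
\end{corollary}

The second corollary leads back to hazard rates. In it,
$\xi_{1:n}\le\dots\le\xi_{n:n}$ are the order statistics of $n$
\emph{independent} copies of a random variable $\xi$.

\begin{corollary}\label{cor2}
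Consider the Gaussian case with $\beta>0$.

(a) For every $j\ge0$, as $n\to\infty$,
\[
\nabla^jR_n\sim\sqrt\theta\;\Ex(A_1-A_2)\,
\frac{\Gamma(j+\frac16)}{\Gamma(\frac16)}\,n^{-j-1/6}\,.
\]

(b) There is an integrable $\xi$ with increasing hazard rate such that
$R_n=\Ex(\xi_{n:n}-\xi_{n-1:n})$ for all $n\ge2$. Also, $\nabla^jR_n>0$ and
$R_{n+1}^2<R_nR_{n+2}$ for all $j\ge0$, $n\ge2$.

(c) There is an integrable $\xi$ (not the one of Item (b)) such that
$\Ex X_{n:n}=\Ex\,\xi_{n:n}$ for all $n\ge1$.
\end{corollary}

The idea of the proof is to pass from dimension $n$ to dimension $n-1$
continuously, by sending the largest eigenvalue to $+\infty$. The velocities of
the other eigenvalues involve the eigenvectors, and a gap may move either way.
Averaging over the eigenvectors replaces these velocities by exponential
functions of the eigenvalues, taken at an earlier stage of the deformation. The
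coefficient of this replacement depends on $n$ only through a factor $r^n$ with
$0<r<1$, and so the operation can be repeated indefinitely.

Unless stated otherwise, $\beta>0$. We denote by $\gamma_s$ a random variable
with the gamma density $x^{s-1}\E^{-x}/\Gamma(s)$. The Dirichlet distribution
with parameters $s_1,\dots,s_n$ is the distribution of a vector of independent
$\gamma_{s_1},\dots,\gamma_{s_n}$ divided by its sum; the normalized vector is
independent of the sum. The first lemma is a form of a standard size-biasing
property of this distribution (compare \cite{Se}).

\begin{lemma}\label{lem1}
Let $w=(w_1,\dots,w_n)$ be Dirichlet with parameters $\theta,\dots,\theta$. Then
for all $x\in\R^n$, $y>0$ and $i\le n$,
\[
\Ex\bigl(w_i\,\E^{y\ip wx}\bigr)=\theta\int_0^y\Big(\frac zy\Big)^{n\theta}
\E^{(y-z)x_i}\;\Ex\,\E^{z\ip wx}\,\frac{\D z}z\,.
\]
\end{lemma}

\begin{proof}
Weighting the distribution of $w$ by $nw_i$ raises its $i$-th parameter by $1$.
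The same effect is obtained by adding an independent $\gamma_1$ to the $i$-th
gamma variable before normalizing. Thus the weighted distribution is that of
$Uw+(1-U)e_i$, where $e_i$ is the $i$-th basis vector, and
$U=\gamma_{n\theta}/(\gamma_{n\theta}+\gamma_1)$ is independent of $w$ and has
density $n\theta u^{n\theta-1}$ on $(0,1)$. Therefore the left-hand side equals
\[
\theta\int_0^1u^{n\theta-1}\,\E^{y(1-u)x_i}\;\Ex\,\E^{yu\ip wx}\,\D u\,,
\]
and we substitute $z=yu$.
\end{proof}

We use the tridiagonal models of Dumitriu and Edelman \cite{DE}. In each of them
all the listed entries are independent.

In the Gaussian case, $H_n$ is the symmetric tridiagonal $n\times n$ matrix with
standard normal entries on the diagonal, and with
$\sqrt{\gamma_{(n-1)\theta}},\dots,\sqrt{\gamma_\theta}$ next to it, from top to
bottom.

In the Laguerre case, $H_n=B_nB_n^{\mathsf T}$, where $B_n$ is lower bidiagonal,
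with diagonal $\sqrt{\gamma_{a+(n-1)\theta}},\dots,\sqrt{\gamma_{a+\theta}},
\sqrt{\gamma_a}$ and subdiagonal
$\sqrt{\gamma_{(n-1)\theta}},\dots,\sqrt{\gamma_\theta}$.

Let $x_1<\dots<x_n$ be the eigenvalues of $H_n$,\footnote{%
 A symmetric tridiagonal matrix whose entries next to the diagonal are nonzero
 has simple eigenvalues.}
and let $w_i$ be the squared first coordinate of the $i$-th unit eigenvector. The
result of \cite[Sect.~2 and 3]{DE} is that, in both cases, \emph{$x$ has the
density \eqref{dens}, $w$ is Dirichlet with parameters $\theta,\dots,\theta$, and
$x,w$ are independent.}

Now we deform $H_n$, as in the spiked models of \cite{BV}. The parameter $y$ runs
over $[0,Y)$. The deformed matrix and some auxiliary functions are defined by the
following table, where $D_y=\diag\bigl((1-y)^{-1/2},1,\dots,1\bigr)$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccccc}
 & Y & H_n(y) & \sigma(x) & \tau(y) & Z_n(y)\\ \hline
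\text{Gaussian} & \infty & H_n+y\,e_1e_1^{\mathsf T} & 1 & 1 & \E^{y^2/2}\\
\text{Laguerre} & 1 & D_yH_nD_y & x & (1-y)^{-1} & (1-y)^{-a-(n-1)\theta}
\end{array}
\]
Let $x(y)$ and $w(y)$ be defined from $H_n(y)$ as $x$ and $w$ are from $H_n$. We
write $\Ex_{n,y}\Psi(x,w)$ for $\Ex\,\Psi\bigl(x(y),w(y)\bigr)$.

\begin{lemma}\label{lem2}
(a) Almost surely, each $x_i(y)$ is smooth in $y$, and
\[
x_i'(y)=\tau(y)\,w_i(y)\,\sigma\bigl(x_i(y)\bigr)\ge0\,.
\]

(b) For $n\ge2$, as $y\to Y-$, the vector $\bigl(x_1(y),\dots,x_{n-1}(y)\bigr)$
converges almost surely to a vector distributed as
$(X_{1:n-1},\dots,X_{n-1:n-1})$.

(c) For every Borel function $\Psi\ge0$,
\[
\Ex_{n,y}\Psi(x,w)=\frac1{Z_n(y)}\,\Ex_{n,0}\bigl(\E^{y\ip wx}\Psi(x,w)\bigr)\,.
\]
\end{lemma}

\begin{proof}
(a) A simple eigenvalue with unit eigenvector $u$ is smooth and has the
derivative $\ip u{H_n'(y)u}$. In the Gaussian case $H_n'(y)=e_1e_1^{\mathsf T}$.
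In the Laguerre case
$H_n'(y)=\frac12\tau(y)\bigl(e_1e_1^{\mathsf T}H_n(y)+H_n(y)e_1e_1^{\mathsf T}
\bigr)$. Both give the stated formula.

(b) In the Gaussian case let $K$ be $H_n$ without its first row and column. Then
\[
\frac1y\det\bigl(tI-H_n(y)\bigr)=\frac1y\det(tI-H_n)-\det(tI-K)\to-\det(tI-K)\,.
\]
In the Laguerre case let $K=CC^{\mathsf T}$, where $C$ is $B_n$ without its first
row and column. This $K$ is the Schur complement of the entry $(H_n)_{11}$ in
$H_n$, and so
\[
(1-y)\det\bigl(tI-H_n(y)\bigr)=\det(tD_y^{-2}-H_n)\to-(H_n)_{11}\det(tI-K)\,.
\]
In both cases $K$ is distributed as $H_{n-1}$, and the limiting polynomial changes
sign at each of the $n-1$ eigenvalues of $K$. Hence $n-1$ eigenvalues of $H_n(y)$
converge to these. The remaining one tends to $+\infty$, since the trace does.

(c) The deformation changes only one of the independent variables of the model,
namely $(H_n)_{11}$. In the Gaussian case this is a standard normal variable, and
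it is shifted by $y$. In the Laguerre case it is
$(B_n)_{11}^2=\gamma_{a+(n-1)\theta}$, and it is divided by $1-y$. Either way its
density at $t$ is multiplied by $\E^{yt}/Z_n(y)$. Finally, $(H_n)_{11}=\ip wx$ by
the spectral theorem.
\end{proof}

For $0<z<y<Y$ we define $c=c(y,z)$ and $r=r(y,z)$ by
\begin{align*}
&\text{Gaussian:} & c&=\frac\theta z\,\E^{(z^2-y^2)/2}\,, &
 r&=\Big(\frac zy\Big)^\theta\,;\\
&\text{Laguerre:} & c&=\frac\theta{z(1-y)}\Big(\frac{1-y}{1-z}\Big)^{a-\theta}\,,
 & r&=\Big(\frac{z(1-y)}{y(1-z)}\Big)^\theta\,.
\end{align*}
Note that $c>0$, $0<r<1$, and neither depends on $n$. The next lemma eliminates
the eigenvectors.

\begin{lemma}\label{lem3}
For every Borel function $\Psi\ge0$ of $x$ alone, $0<y<Y$ and $i\le n$,
\[
\tau(y)\,\Ex_{n,y}\bigl(w_i\Psi(x)\bigr)=\int_0^yc(y,z)\,r^n(y,z)\;
\Ex_{n,z}\bigl(\E^{(y-z)x_i}\Psi(x)\bigr)\,\D z\,.
\]
\end{lemma}

\begin{proof}
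We pass to $\Ex_{n,0}$ by Lemma \ref{lem2}(c). There $w$ is independent of $x$,
so Lemma \ref{lem1} applies conditionally on $x$:
\[
\Ex_{n,y}\bigl(w_i\Psi(x)\bigr)=\frac\theta{Z_n(y)}\int_0^y
\Big(\frac zy\Big)^{n\theta}\,
\Ex_{n,0}\bigl(\E^{z\ip wx}\E^{(y-z)x_i}\Psi(x)\bigr)\,\frac{\D z}z\,.
\]
By Lemma \ref{lem2}(c) again, the expectation on the right equals
$Z_n(z)\,\Ex_{n,z}\bigl(\E^{(y-z)x_i}\Psi(x)\bigr)$. In both cases
\[
\frac{\theta\,\tau(y)}z\Big(\frac zy\Big)^{n\theta}\frac{Z_n(z)}{Z_n(y)}
=c(y,z)\,r^n(y,z)\,.\qedhere
\]
\end{proof}

The simplest use of this identity already shows how it produces a sign.

\begin{proposition}\label{prop}
In the Gaussian case with $\beta>0$, $R_n<R_{n-1}$ for all $n\ge3$.
\end{proposition}

\begin{proof}
Let $g(y)=\Ex_{n,y}(x_2-x_1)$. By symmetry, $g(0)=R_n$. By Lemma \ref{lem2}(b)
and monotone convergence, applied to $x_1$ and $x_2$ separately,
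$g(\infty)=R_{n-1}$. By Lemmas \ref{lem2}(a) and \ref{lem3},
\[
g'(y)=\Ex_{n,y}(w_2-w_1)=\int_0^yc\,r^n\;
\Ex_{n,z}\bigl(\E^{(y-z)x_2}-\E^{(y-z)x_1}\bigr)\,\D z>0\,.\qedhere
\]
\end{proof}

For higher differences we need a class of functions that this calculation
reproduces. For $v>0$ define the operator
\[
L_v\Phi=\sum_{i=1}^k\sigma(x_i)\,\E^{vx_i}\,\frac{\partial\Phi}{\partial x_i}\,.
\]
By a \emph{mixture} we mean an integral against a positive measure, not
necessarily finite; sums with nonnegative coefficients are included.

\begin{lemma}\label{lem4}
If $\Phi$ is a monomial in $x_1,\dots,x_k$, then $L_v\Phi$ is a mixture of
monomials in $x_1,\dots,x_k$.
\end{lemma}

\begin{proof}
Put $h(x)=\sigma(x)\E^{vx}$. Since $\sigma\rho'/\rho=1$, logarithmic
differentiation of \eqref{mono} gives
\[
L_v\Phi=\Phi\cdot\Big(\sum_i\al_i\,\E^{vx_i}+\sum_{i<j}\al_{ij}\,
\frac{h(x_j)-h(x_i)}{x_j-x_i}\Big)\,.
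\]
A product of monomials is a monomial, so it is enough to examine the terms in the
bracket. In the Gaussian case $\E^{vx_i}$ is a monomial, and
\[
\frac{h(x_j)-h(x_i)}{x_j-x_i}=\int_0^v\E^{sx_i}\,\E^{(v-s)x_j}\,\D s\,.
\]
In the Laguerre case
\[
\E^{vx_i}=\sum_{m=0}^\infty\frac{v^m}{m!}\,x_i^m\,,\qquad
\frac{h(x_j)-h(x_i)}{x_j-x_i}=\sum_{m=0}^\infty\frac{v^m}{m!}
\sum_{l=0}^mx_i^l\,x_j^{m-l}\,.\qedhere
\]
\end{proof}

For $n\ge k$ and $0\le y<Y$ we put
\begin{align*}
S_n(y,\Phi)&=\Ex_{n,y}\,\Phi(x_1,\dots,x_k)\,,\\
T_n(y,\Phi)&=\int_0^yc(y,z)\,r^n(y,z)\,S_n(z,L_{y-z}\Phi)\,\D z\,.
\end{align*}

\begin{lemma}\label{lem5}
Let $\Phi$ be a monomial in $x_1,\dots,x_k$, or let $\Phi=x_k$. Then for all
$n\ge k$ and $0\le y<Y$, the expectation $S_n(y,\Phi)$ is finite, and
\begin{equation}\label{rec}
S_n(y,\Phi)-S_{n+1}(y,\Phi)=\int_0^yT_n(t,\Phi)\,\D t
+\int_y^YT_{n+1}(t,\Phi)\,\D t\,.
\end{equation}
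\end{lemma}

\begin{proof}
Let $0\le y_1<y_2<Y$. By Lemma \ref{lem2}(c) and the inequality $Z_n\ge1$, for
$t\le y_2$ the density of $x(t)$ is at most $\exp(y_2\max_i|x_i|)$ times the
density of $x(0)$. The functions $|\Phi|$ and
$\sigma(x_i)|\partial\Phi/\partial x_i|$ are integrable against this bound.
Indeed, at infinity the weight $f$ dominates (in the Laguerre case because
$y_2<1$). Also, each term of the derivative has at most one singular factor, of
the form $\sigma(x_i)|x_j-x_i|^{\al-1}$ with $\al>0$, and such a factor is
locally integrable.\footnote{%
 In the Laguerre case this remains true near the origin, where $f$ may be
 unbounded, since $\int_0^uu\,(u-s)^{\al-1}s^{a-1}\,\D s=\mathrm{const}\cdot
 u^{a+\al}$.}

Thus $S_n(t,\Phi)$ is finite, and Lemma \ref{lem2}(a) with Fubini's theorem gives
\[
S_n(y_2,\Phi)-S_n(y_1,\Phi)=\int_{y_1}^{y_2}\sum_{i=1}^k\tau(t)\,
\Ex_{n,t}\Big(w_i\,\sigma(x_i)\frac{\partial\Phi}{\partial x_i}\Big)\,\D t\,.
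\]
We apply Lemma \ref{lem3} to the positive and negative parts of
$\sigma(x_i)\,\partial\Phi/\partial x_i$; all the resulting integrals are finite.
Summing over $i$ we get
\begin{equation}\label{incr}
S_n(y_2,\Phi)-S_n(y_1,\Phi)=\int_{y_1}^{y_2}T_n(t,\Phi)\,\D t\,.
\end{equation}
Here $T_n\ge0$, since $L_v\Phi\ge0$.

Now consider dimension $n+1$. For $i\le k$, the eigenvalue $x_i(t)$ lies between
$x_i(0)$ and $x_i(Y-)$. Let $\zeta$ be the largest of the absolute values of these
$2k$ endpoints. Then $|\Phi(x(t))|$ is at most $C\E^{C\zeta}$ in the Gaussian
case, and at most $C(1+\zeta)^C$ in the Laguerre case, for a constant $C$. The
endpoints are eigenvalues of undeformed ensembles, so these bounds are integrable.
By Lemma \ref{lem2}(b) and dominated convergence, $S_{n+1}(Y-,\Phi)=S_n(0,\Phi)$.
Therefore the left-hand side of \eqref{rec} equals
\[
\bigl(S_n(y,\Phi)-S_n(0,\Phi)\bigr)+\bigl(S_{n+1}(Y-,\Phi)-S_{n+1}(y,\Phi)\bigr)\,,
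\]
and \eqref{incr}, with monotone convergence as $y_2\to Y-$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\beta>0$. Call a real sequence $(u_n)_{n\ge k}$ \emph{$m$-monotone} if
$\nabla^ju_n\ge0$ for $0\le j\le m$ and all $n\ge k$. This property is preserved
by the shift $u_n\mapsto u_{n+1}$, and by mixtures that are finite for every $n$.
It is also preserved under multiplication by $r^n$ for $0<r<1$, because
\[
\nabla^j(r^nu_n)=r^n\bigl((1-r)+r\nabla\bigr)^ju_n\,.
\]

We prove by induction on $m$ that \emph{the sequence
$\bigl(S_n(y,\Phi)\bigr)_{n\ge k}$ is $m$-monotone for every $y\in[0,Y)$ and
every monomial $\Phi$ in $k$ variables.} For $m=0$ this holds since $\Phi\ge0$.

Suppose it holds for $m$. By \eqref{rec} and Lemma \ref{lem4}, the sequence
$\nabla S_n(y,\Phi)$ is a mixture of sequences of the two forms
\begin{equation}\label{forms}
r^nS_n(z,\Psi)\qquad\text{and}\qquad r^{n+1}S_{n+1}(z,\Psi)\,,
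\end{equation}
where $0<r<1$, $0<z<Y$, and $\Psi$ is a monomial in $k$ variables. The mixing
measure does not depend on $n$, and the mixture is finite for every $n$ by Lemma
\ref{lem5}. The sequences \eqref{forms} are $m$-monotone by the induction
hypothesis. Hence so is $\nabla S_n(y,\Phi)$. Together with $S_n(y,\Phi)\ge0$,
this says that $S_n(y,\Phi)$ is $(m+1)$-monotone.

Taking $y=0$ we get the theorem for $\beta>0$. The case $\beta=0$ follows by
letting $\beta\to0+$, since for each $n$ the expectation is continuous in $\beta$
by dominated convergence in \eqref{dens}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By symmetry, the sequence in (b) is $\Ex(X_{k+1:n}-X_{k:n})$, and Theorem
\ref{th2} applies to the monomial $x_{k+1}-x_k$. Item (a) is the case $k=1$.

The sequence in (c) is $\Ex X_{k:n}-\Ex X_{k:n+1}$. For $\beta>0$ we use
\eqref{rec} with $y=0$ and $\Phi=x_k$. Since $L_vx_k=\E^{vx_k}$ is a monomial,
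the sequence is a mixture of sequences of the second form in \eqref{forms}. These
were just shown to be completely monotone. For $\beta=0$ we pass to the limit as
before.
\end{proof}

For the corollaries we need moments to converge in \eqref{rrv}. We get this from
log-concavity, a device also used in \cite[Appendix A]{Jo}; see also \cite{BKM}.

\begin{lemma}\label{lem6}
Let random variables $\eta_q$ have log-concave densities and converge in
distribution to $A_k$. Then for every $s>0$, the expectations
$\Ex\,\E^{s\eta_q}$ and $\Ex|\eta_q|^s$ stay bounded as $q\to\infty$.
\end{lemma}

\begin{proof}
Choose $t_0$ with $\Pb(A_k>t_0)>\frac12$. The right tail of $A_k\le A_1$ decays
faster than any exponential, so there is $t_1>t_0$ with
$\Pb(A_k\ge t_1)<\frac12\E^{-(s+1)(t_1-t_0)}$. For large $q$ the same two
inequalities hold for $\eta_q$. The function $\log\Pb(\eta_q>t)$ is concave
\cite{Pr}, and its mean slope on $[t_0,t_1]$ is at most $-(s+1)$. Hence
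$\Pb(\eta_q>t)\le\E^{-(s+1)(t-t_0)}$ for all $t\ge t_1$.

Likewise, there are $t_3<t_2$ such that $\Pb(\eta_q\le t_2)>\frac12$ and
$\Pb(\eta_q\le t_3)<\frac14$ for large $q$. Concavity of $\log\Pb(\eta_q\le t)$
then gives an exponential bound on the left tail, uniform in $q$. The two tail
bounds imply the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
For $q\ge m$ let $\ell_q(x)=q^{1/6}\bigl(x/\sqrt\theta-2\sqrt q\,\bigr)$, and put
\[
u_k^{(q)}=\Ex\,\Phi\bigl(\ell_q(X_{q-m+1:n}),\dots,\ell_q(X_{q:n})\bigr)\,,
\qquad\text{where }n=q+k-1\,.
\]
The map $\ell_q$ is affine and increasing, and does not depend on $k$. So the
function under the expectation is a positive multiple of a fixed monomial in the
lowest $q$ eigenvalues. By Theorem \ref{th2}, $(u_k^{(q)})_{k\ge1}$ is completely
monotone.

Counted from the top, the eigenvalues involved have the ranks $k+m-1,\dots,k$.
Fix $k$ and let $q\to\infty$. Then $n/q\to1$ and $q^{1/6}(\sqrt n-\sqrt q)\to0$,
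so by \eqref{rrv} the arguments of $\Phi$ converge in distribution to
$(A_{k+m-1},\dots,A_k)$. The density \eqref{dens} is log-concave on the convex
set $x_1<\dots<x_n$, and therefore each argument has a log-concave density
\cite{Pr}. By Lemma \ref{lem6} and H\"older's inequality, the expectation of
$\Phi^2$ stays bounded. Thus $u_k^{(q)}\to\Ex\,\Phi(A_{k+m-1},\dots,A_k)<\infty$,
and complete monotonicity passes to the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
(a) The case $j=0$ follows from \eqref{rrv} and Lemma \ref{lem6}. Suppose that
$u_n\sim Cn^{-s}$ with $C,s>0$, and that $\nabla u_n$ is decreasing. For
$l=\lfloor\eps n\rfloor$ we have
$u_n-u_{n+l}\le l\,\nabla u_n\le u_{n-l}-u_n$. Letting $n\to\infty$ and then
$\eps\to0$ we get $\nabla u_n\sim Csn^{-s-1}$. By Theorem \ref{th1}(a) this
applies in turn to $R_n,\nabla R_n,\nabla^2R_n,\dots$

For (b) and (c) we must exclude atoms at the endpoints in Hausdorff's theorem. If
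$u_n=\int_{[0,1]}p^{n-k}\,\D\nu(p)$, then $\nu\{0\}=\lim_j\nabla^ju_k$ and
$\nu\{1\}=\lim_nu_n$, and both limits are decreasing. For a sequence of the
second form in \eqref{forms} both vanish, the first because of the shift and the
second because $r<1$. By dominated convergence they vanish for every finite-valued
mixture of such sequences. Now take $y=0$ in \eqref{rec}, with $\Phi=x_2-x_1$ and
with $\Phi=x_1$. We obtain positive measures $\nu_1,\nu_2$, locally finite on the
open interval $(0,1)$, such that
\begin{align*}
R_n-R_{n+1}&=\int_{(0,1)}p^n(1-p)\,\D\nu_1(p) &&\text{for }n\ge2\,,\\
\Ex X_{n+1:n+1}-\Ex X_{n:n}&=\int_{(0,1)}p^n(1-p)\,\D\nu_2(p) &&\text{for }
n\ge1\,.
\end{align*}
We compare these with the classical formulas for an independent sample. A random
variable $\xi$ with quantile function $Q$ is integrable if
$\int p(1-p)\,\D Q(p)<\infty$, and then\footnote{%
 For the distribution function $F$ of $\xi$, the two left-hand sides are
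 $n\int F^{n-1}(1-F)\,\D x$ (see \cite{Ts}) and $\int(F^n-F^{n+1})\,\D x$.}
\begin{align*}
\Ex(\xi_{n:n}-\xi_{n-1:n})&=n\int_{(0,1)}p^{n-1}(1-p)\,\D Q(p)\,,\\
\Ex\,\xi_{n+1:n+1}-\Ex\,\xi_{n:n}&=\int_{(0,1)}p^n(1-p)\,\D Q(p)\,.
\end{align*}

(b) Since $R_n\to0$, summation gives $R_n=\int_{(0,1)}p^n\,\D\nu_1(p)$ for
$n\ge2$. The function $\mu(p)=\nu_1\bigl((p,1)\bigr)$ is finite and decreasing on
$(0,1)$. It is positive, since $R_n$ does not decay exponentially. Take $Q$ with
$\D Q=\frac{\mu(p)}{1-p}\,\D p$. The hazard rate of $\xi$ at $Q(p)$ is
$1/\mu(p)$, which is increasing. By Fubini's theorem,
\[
n\int_0^1p^{n-1}(1-p)\,\D Q(p)=\int_0^1np^{n-1}\mu(p)\,\D p
=\int_{(0,1)}p^n\,\D\nu_1(p)=R_n\,,
\]
and the case $n=2$ shows that $\xi$ is integrable. Further,
$\nabla^jR_n=\int p^n(1-p)^j\,\D\nu_1>0$. The Cauchy--Schwarz inequality
$R_{n+1}^2\le R_nR_{n+2}$ is strict, since $\nu_1$ is not a single atom.

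(c) Take $Q$ with $\D Q=\D\nu_2$. Then $\int p(1-p)\,\D Q=\Ex X_{2:2}<\infty$,
and we choose the additive constant so that $\Ex\,\xi=0=\Ex X_{1:1}$. The
sequences $\Ex\,\xi_{n:n}$ and $\Ex X_{n:n}$ have the same first term and the
same increments.
\end{proof}

\begin{remark}\label{rem1}
For $\beta>0$, the Gaussian weight in Theorem \ref{th1}(a) cannot be replaced by
an arbitrary density with increasing hazard rate. Take $f(x)=\E^{-x}$ on
$(0,\infty)$. The derivative of $(x-x_{n-1})\,\E^{-x}\prod_{j<n}(x-x_j)^\beta$
has zero integral over $x>x_{n-1}$, whence
\[
\Ex(X_{n:n}-X_{n-1:n})=1+\beta\sum_{j=1}^{n-1}\Ex\,
\frac{X_{n:n}-X_{n-1:n}}{X_{n:n}-X_{j:n}}\,.
\]
This equals $1+\beta$ for $n=2$ and is larger for every $n\ge3$. The same example
shows that in the Laguerre case the lower end cannot be replaced by the upper
end.
\end{remark}

\begin{remark}\label{rem2}
Theorem \ref{th2}, with $\rho(x)=x$, fails for the third classical family, the
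Jacobi ensembles. Take $f=1$ on $(0,1)$ and $\beta=2$. By scaling,
$\Pb(X_{1:n}>x)=(1-x)^{n^2}$, and so
\[
\Ex X_{1:n}=\frac1{n^2+1}=\int_0^1p^{n-1}\sin\Big(\log\frac1p\Big)\,\D p\,.
\]
A finite signed measure on $[0,1]$ is determined by its moments, and this one is
not positive. The sequence is therefore not completely monotone, although it is
decreasing and convex.
\end{remark}

\begin{remark}\label{rem3}
As $\beta\to\infty$, the Gaussian matrix $H_n/\sqrt\theta$ converges in every
$L^p$, $p<\infty$, to a nonrandom matrix whose eigenvalues are the zeros of the
Hermite polynomial $\mathit{He}_n$. Theorem \ref{th1}(c) then gives the version
of the result of \cite{EM} for integer degrees. Similarly, with $a=\theta(\al+1)$
and $\al>-1$, the eigenvalues of the Laguerre matrix $H_n/\theta$ converge to the
zeros of the Laguerre polynomial $L_n^{(\al)}$ \cite{DE2}. By Theorem \ref{th2},
every monomial in the $k$ smallest of these zeros is completely monotone in the
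degree $n\ge k$.
\end{remark}

\end{document}
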